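\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\AHP}{\mathrm{AHP}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbeta}{\bm{\beta}}

\begin{document}
\title{\bf The Peak of the Asymmetric Huber Periodogram}
\author{Claude}
\date{Autonomous unpublished manuscript}
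\maketitle

\begin{abstract}
This paper determines how accurately the highest peak of the asymmetric Huber periodogram (AHP) locates a sinusoid in strongly mixing noise. The answer depends on the threshold $\psi$. For fixed $\psi>0$, the peak converges at the classical rate $n^{-3/2}$, but its variance has an extra term that does not decrease with the signal amplitude. For the quantile and Laplace periodograms, the rate is only $n^{-4/3}$ and the limit is Chernoff's distribution. We obtain the limit law in all intermediate regimes, with a transition at $\psi\asymp n^{-1/3}$. These results concern the global maximizer and hold outside a finite set of frequencies, all rational multiples of $\pi$. Conversely, at every rational multiple of $\pi$, a strong signal with suitable phase and asymmetry level displaces the peak by order $1/n$ or more. Outside the exceptional set, two weighted regressions restore the classical rate and remove the extra variance at every threshold.
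\end{abstract}

\section{Introduction}
The standard estimate of a hidden frequency is the maximizer of the ordinary periodogram (PG). For a sinusoid of amplitude $A$ in stationary noise, its error is of order $n^{-3/2}$. The limiting variance is $24/A^2$ times the noise spectrum at the true frequency, where the spectrum of white noise is taken to be its variance \citep{walker,hannan}.

Robust periodograms replace least squares by another trigonometric regression and report the squared fitted amplitude. Examples are the Laplace periodogram (LP) of \cite{li08}, the quantile periodogram (QP) of \cite{li12}, and the Huber periodogram (HP), which \cite{wen} use to propose candidate periods. \cite{chen} unified these in the AHP, which is based on asymmetric Huber regression (AHR) with an asymmetry level $\alpha$ and a threshold $\psi$. They derived the limit law of finitely many ordinates of a stationary series and based a test on the largest of them. This leaves open a basic question. When a sinusoid is present, how close to its frequency is the peak of the AHP?

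The closest earlier work concerns a different estimator, the frequency at which the \emph{residual loss} is smallest. It was studied for M-estimation by \cite{katkovnik} and for least absolute deviations by \cite{lisong}, who obtained asymptotic normality at the rate $n^{-3/2}$; see also \cite{naik}. For least squares, minimizing the loss and maximizing the fitted amplitude are asymptotically equivalent. One might therefore expect the peak of a robust periodogram to obey the classical formula, with the asymmetric Huber spectrum (AHS) in place of the ordinary spectrum. \cite{li08,li12} analyzed LP and QP ordinates in the presence of a signal and found leakage to other frequencies, but we know of no limit law for the location of the peak.

In this paper, we show that the expected formula is wrong and derive the correct one. A fixed positive threshold adds a variance term governed by the second derivative of the loss. As the threshold vanishes this term diverges, and the peak enters the cube-root regime of \cite{chernoff} and \cite{kim}. Thus a positive threshold gives the AHP a faster rate of convergence than the QP. Cube-root theory for dependent data was developed by \cite{seo}, and \cite{horowitz} showed for the maximum score estimator that smoothing can improve a cube-root rate. Those results treat maximizers of sample averages, whereas the AHP is a function of the solution of a regression at each frequency. We must also show that leakage cannot produce a higher peak elsewhere, which we do through an amplitude inequality.

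Section~\ref{def} defines the estimators and the spectra that enter their variances. Section~\ref{asy} states the results, Section~\ref{eff} evaluates the efficiency loss, and Section~\ref{con} concludes. The proofs are in Appendix~A.

\section{Frequency Estimation with the AHP}\label{def}

\subsection{The Peak Estimator}
We observe
\begin{equation}\label{model}
y_t=A\cos\theta_t+\epsilon_t,\qquad \theta_t=\omega_0t+\phi,\qquad t=1,\ldots,n,
\end{equation}
where $A>0$ and $\omega_0\in(0,\pi)$. The noise has marginal distribution function $F$ and density $f$, and need not be centered. Fix $\alpha\in(0,1)$. After division by $\psi>0$, the asymmetric Huber loss is
\[
\ell_\psi(x)=|\alpha-\mathbf 1(x<0)|\times
\begin{cases}x^2/(2\psi),&|x|\le\psi,\\ |x|-\psi/2,&|x|>\psi.\end{cases}
\]
Let $\ell_0(x)=x\{\alpha-\mathbf 1(x<0)\}$ be the check loss, and put $\bx(\vartheta)=(1,\cos\vartheta,\sin\vartheta)^\top$. At a threshold $\psi_n\ge0$, define
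\begin{equation}\label{ahr}
\hat\bbeta(\omega)\in\arg\min_{\bbeta\in\mathbb R^3}\sum_{t=1}^n\ell_{\psi_n}\{y_t-\bx(\omega t)^\top\bbeta\},
\qquad
\AHP_n(\omega)=\frac n4\{\hat\beta_2(\omega)^2+\hat\beta_3(\omega)^2\}.
\end{equation}
Any minimizer may be used. The choice $\psi_n=0$ gives the QP, the choice $\alpha=1/2$ gives the HP, and both together give the LP.

We let $\omega$ range over $\Omega_n=[\pi/n,\pi-\pi/n]$, which contains all Fourier frequencies in $(0,\pi)$. The \emph{peak estimator} $\hat\omega_n$ is any point of $\Omega_n$ with
\[
\AHP_n(\hat\omega_n)\ge\sup_{\omega\in\Omega_n}\AHP_n(\omega)-n^{-1}.
\]
The tolerance is included because the QP can be discontinuous in $\omega$.

\subsection{Score and Curvature Spectra}
Let $\xi$ have density $1-\alpha$ on $(-1,0)$ and $\alpha$ on $(0,1)$. For every $\psi\ge0$, the right derivative of $\ell_\psi$ is
\begin{equation}\label{score}
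h_\psi(x)=\alpha-\Pr(\psi\xi>x).
\end{equation}
Let $\mu$ solve $\E h_\psi(\epsilon_t-\mu)=0$, that is, $\E F(\mu+\psi\xi)=\alpha$. Put $\lambda=\E f(\mu+\psi\xi)$. The AHS of the noise is
\[
g(\omega)=\lambda^{-2}\sum_{\tau\in\mathbb Z}\Cov\{h_\psi(\epsilon_0-\mu),h_\psi(\epsilon_\tau-\mu)\}\cos(\omega\tau).
\]
When $\psi=0$, $\mu$ is the $\alpha$-quantile, $\lambda=f(\mu)$, and $g$ is the quantile spectrum. When $\psi>0$, we have $\lambda=\E h'_\psi(\epsilon_t-\mu)$, and we also define the \emph{curvature spectrum}
\[
\kappa(\omega)=\lambda^{-2}\sum_{\tau\in\mathbb Z}\Cov\{h'_\psi(\epsilon_0-\mu),h'_\psi(\epsilon_\tau-\mu)\}\cos(\omega\tau).
\]
Its analogue for the PG is zero, since the squared loss has constant curvature.

\section{Asymptotic Analysis}\label{asy}

\subsection{Location of the Global Maximum}
We work under the following conditions.
\begin{itemize}
\item[C1.] The noise is strictly stationary, $f$ is positive and twice differentiable on $\mathbb R$, and $f$, $f'$, $f''$ are bounded.
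\item[C2.] The pairs $(\epsilon_0,\epsilon_\tau)$, $\tau\ge1$, have densities bounded by a common constant.
\item[C3.] The strong mixing numbers of the noise satisfy $\sum_{\tau\ge1}\tau^{14}a_\tau<\infty$.
\item[C4.] The thresholds are nonrandom and $\psi_n\to\psi\in[0,\infty)$.
\end{itemize}
No moments are required. The conditions cover Gaussian ARMA noise and independent Student $t$ or Cauchy noise. We have not optimized the exponent in (C3).

\begin{theorem}\label{t1}
Let (C1)--(C4) hold. There is a finite set $\mathcal E$ of rational multiples of $\pi$, which contains $\pi/2$ and $2\pi/3$ and depends only on $(A,\alpha,\psi,f)$, with the following properties.
\begin{itemize}
\item[(a)] If $\omega_0\notin\mathcal E$, then $n(\hat\omega_n-\omega_0)\xrightarrow{p}0$ for every $\phi$.
\item[(b)] There is $A_0=A_0(\alpha,\psi,f)>0$ such that $\mathcal E=\{\pi/2,2\pi/3\}$ whenever $A\le A_0$.
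\item[(c)] Let $\omega_0=2\pi k/N\in(0,\pi)$ with $k,N$ coprime, and let $\phi=0$. If $N$ is even, take $\alpha=1/2$. If $N$ is odd, take $\alpha<1/2$ sufficiently close to $1/2$, depending only on $N$. Then, for every sufficiently large $A$, there is $\varepsilon>0$ such that
\[
\Pr(n|\hat\omega_n-\omega_0|>\varepsilon)\to1 .
\]
In particular, $\omega_0\in\mathcal E$.
\end{itemize}
\end{theorem}
\noindent{\it Proof.} Given in Appendix A.2.

Theorem~\ref{t1} shows that the peak is accurate to $o_P(1/n)$ for all amplitudes, phases and asymmetry levels if and only if $\omega_0/\pi$ is irrational. Part (c) applies, for example, to the HP and the LP of monthly data with a strong annual cycle. The frequencies $2\pi/3$ and $\pi/2$ are always set aside because their third and fourth harmonics, respectively, are aliased to zero.

\medskip\noindent{\it Remark 1.} The proof also bounds spectral leakage. Let $\omega_0/\pi$ be irrational and let $\omega_q\in(0,\pi)$ be the alias of $q\omega_0$, where $q\ge2$. By Lemmas~\ref{unif} and~\ref{amp}, $\AHP_n(\omega_q)/\AHP_n(\omega_0)$ converges in probability to a number smaller than $\pi^2/(4q^2)$, whatever $A$, $\alpha$, $\psi$ and $f$ may be.

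\subsection{Limit Distributions}
Let $S$ be uniform on $[-1/2,1/2]$. Independently, let $\Theta$ be uniform on the circle if $\omega_0/\pi$ is irrational, and uniform on the finite set $\{\theta_t\bmod2\pi\}$ otherwise. For $c\ge0$, put
\[
\Delta_c(x)=\int_{\mathbb R}\{h_c(y+x)-h_c(y)\}^2\,dy,
\]
so that $\Delta_0(x)=|x|$.

\begin{theorem}\label{t2}
Let (C1)--(C4) hold and let $\omega_0\notin\mathcal E$.
\begin{itemize}
\item[(a)] If $\psi>0$, then
\begin{equation}\label{normal}
n^{3/2}(\hat\omega_n-\omega_0)\xrightarrow{D}N\left(0,\ \frac{24\,g(\omega_0)}{A^2}+6\,\kappa(2\omega_0)\right).
\end{equation}
\item[(b)] If $\psi_n\to0$ and $n^{1/3}\psi_n\to\infty$, then
\[
n^{3/2}\psi_n^{1/2}(\hat\omega_n-\omega_0)\xrightarrow{D}N\left(0,\ \frac{6\{\alpha^2+(1-\alpha)^2\}}{f(\mu)}\right).
\]
\item[(c)] If $n^{1/3}\psi_n\to c\in[0,\infty)$, then
\[
n^{4/3}(\hat\omega_n-\omega_0)\xrightarrow{D}\arg\max_{v\in\mathbb R}\{W_c(v)-Av^2/24\},
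\]
where $W_c$ is the continuous centered Gaussian process with $W_c(0)=0$ and
\begin{equation}\label{vario}
\E\{W_c(v)-W_c(v')\}^2=\frac4{f(\mu)}\E\left[\cos^2\Theta\;\Delta_c\{A(v-v')S\sin\Theta\}\right].
\end{equation}
In particular, if $c=0$, as for the QP and the LP, then
\begin{equation}\label{chern}
n^{4/3}(\hat\omega_n-\omega_0)\xrightarrow{D}
\left\{\frac{576\,\E(|\sin\Theta|\cos^2\Theta)}{Af(\mu)}\right\}^{1/3}Z .
\end{equation}
Here $Z$ has Chernoff's distribution, the law of the maximizer of two-sided standard Brownian motion minus $v^2$. If $\omega_0/\pi$ is irrational, the expression in braces equals $384/\{\pi Af(\mu)\}$.
\end{itemize}
\end{theorem}
\noindent{\it Proof.} Given in Appendix A.3.

Up to subsequences, Theorem~\ref{t2} covers every bounded sequence of thresholds. The first term in \eqref{normal} is the classical variance with the AHS substituted. The second is free of $A$, so it dominates when the signal is strong. In parts (b) and (c), the limit does not involve the serial dependence of the noise.

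\medskip\noindent{\it Remark 2.} The extra term has a simple explanation. Put
\[
s_t=\{t-(n+1)/2\}/n .
\]
A fit at frequency $\omega_0+u/n$ leaves approximately $Aus_t\sin\theta_t$ in the residuals. Under equal weights, this is asymptotically orthogonal to $\cos\theta_t$ and does not change the amplitude to first order. AHR instead weights observation $t$ by the random curvature $h'_\psi(\epsilon_t-\mu)$. The amplitude therefore acquires a random slope in $u$, proportional to $A\sum_th'_\psi(\epsilon_t-\mu)s_t\sin2\theta_t$. At $\psi=0$, this linear perturbation is replaced by a Brownian one.

\subsection{Phase Correction}
The AHP discards the fitted phase, whose drift over time measures the frequency error. Phase-based frequency estimation goes back at least to \cite{tretter}. We use the following version. Let $\hat\bbeta^{+}$ and $\hat\bbeta^{-}$ minimize
\[
\sum_{t=1}^n(1\pm2s_t)\,\ell_{\psi_n}\{y_t-\bx(\hat\omega_nt)^\top\bbeta\}.
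\]
The weights are positive, so both problems are convex. With $z^\pm=\hat\beta_2^\pm-\ii\hat\beta_3^\pm$ and the principal value of the argument, define
\[
\tilde\omega_n=\hat\omega_n+\frac3n\arg(z^+/z^-).
\]

\begin{theorem}\label{t3}
Let (C1)--(C4) hold and let $\omega_0\notin\mathcal E$. Then
\[
n^{3/2}(\tilde\omega_n-\omega_0)\xrightarrow{D}N\left(0,\ 24\,g(\omega_0)/A^2\right).
\]
\end{theorem}
\noindent{\it Proof.} Given in Appendix A.4.

Theorem~\ref{t3} includes the QP and the LP. The correction needs no estimate of $\lambda$ and no second search over frequency.

\section{Efficiency Comparison}\label{eff}
Suppose that the noise is independent standard normal, $\alpha=1/2$, and $\omega_0/\pi$ is irrational. With $p_\psi=\Pr(|\epsilon_t|\le\psi)$, the two spectra are the constants
\[
g=\E\min(\epsilon_t^2,\psi^2)/p_\psi^2,\qquad \kappa=(1-p_\psi)/p_\psi .
\]
The asymptotic efficiency relative to the PG peak is $(g+\kappa A^2/4)^{-1}$ for $\hat\omega_n$ and $g^{-1}$ for $\tilde\omega_n$. Table~\ref{tab} evaluates these formulas at the three tuning constants of \cite{chen}, measured here in units of the noise standard deviation. The constant $1.345$, usually associated with $95\%$ efficiency, gives $41\%$ at $A=5$.

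\begin{table}[ht]
\centering
\caption{Asymptotic efficiency relative to the PG peak under Gaussian white noise.}\label{tab}
\begin{tabular}{cccccc}
\toprule
&\multicolumn{4}{c}{$\hat\omega_n$}&$\tilde\omega_n$\\
\cmidrule(lr){2-5}
$\psi$&$A=1$&$A=2$&$A=5$&$A=10$&any $A$\\
\midrule
0.674&0.69&0.46&0.13&0.04&0.84\\
0.935&0.80&0.60&0.22&0.07&0.89\\
1.345&0.90&0.79&0.41&0.15&0.95\\
\bottomrule
\end{tabular}
\end{table}

For the LP, the asymptotic efficiency of the peak is zero by \eqref{chern}, and the correction raises it to $2/\pi$.

\section{Conclusion}\label{con}
We have found the limit law of the global maximizer of the AHP for a sinusoid in dependent noise. Outside finitely many frequencies, its error has exact order $n^{-3/2}(\psi_n+n^{-1/3})^{-1/2}$. The rate is classical only when the threshold stays away from zero, and even then the variance contains the curvature spectrum at twice the signal frequency. A phase correction removes both losses. Our results do not cover estimated thresholds, several sinusoids, or periodicity in the scale of the noise.

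\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix A}
\subsection*{A.1 Lemmas and Proofs}
Conditions (C1)--(C4) are assumed throughout. Constants $C$ may change from line to line, $|\cdot|$ is the Euclidean norm, and $\be_1,\be_2,\be_3$ are the coordinate vectors. We set $a_0=1$ and use outer probabilities where needed.

Let $Y_t$ be a bounded function of $\epsilon_t$, where the function may depend on $t$. We use the covariance inequality $|\Cov(Y_t,Y_s)|\le4a_{|t-s|}\|Y_t\|_\infty\|Y_s\|_\infty$ and the Rosenthal inequality of \citet[Theorem 6.3]{rio}. Under (C3), the latter gives
\begin{equation}\label{ros}
\Big\|\sum_{t=1}^n(Y_t-\E Y_t)\Big\|_{16}\le C\Big\{\sum_{s,t\le n}|\Cov(Y_s,Y_t)|\Big\}^{1/2}+Cn^{1/16}\max_t\|Y_t\|_\infty .
\end{equation}
The covariance inequality and dominated convergence also show that, for uniformly bounded functions $Y_{nt}$ of $\epsilon_t$,
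\begin{equation}\label{negl}
\max_t\|Y_{nt}\|_2\to0\quad\Longrightarrow\quad n^{-1/2}\sum_t(Y_{nt}-\E Y_{nt})\xrightarrow{p}0 .
\end{equation}

\begin{lemma}\label{clt}
Let $Y_{nt}$ be centered functions of $\epsilon_t$ with $|Y_{nt}|\le Cn^{-1/3}$ and $|\Cov(Y_{nt},Y_{ns})|\le Cn^{-1}a_{|t-s|}^{1/2}$. If $\Var(\sum_tY_{nt})\to V$, then $\sum_tY_{nt}\xrightarrow{D}N(0,V)$.
\end{lemma}
\begin{proof}
We use Bernstein's blocking, with alternating lengths $\lfloor n^{1/4}\rfloor$ and $\lfloor n^{1/8}\rfloor$. The short blocks and the incomplete last block contain $O(n^{7/8})$ indices, so their sum has variance $O(n^{-1/8})$. The covariances between different long blocks total at most $C\sum_{\tau\ge\lfloor n^{1/8}\rfloor}a_\tau^{1/2}\to0$. The characteristic function of the sum over long blocks factorizes up to $O(n^{3/4}a_{\lfloor n^{1/8}\rfloor})=o(1)$. Each long-block sum is bounded by $Cn^{-1/12}$, so Lindeberg's theorem applies.
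\end{proof}

\paragraph{The population amplitude.}
Let $L(x)=\E\{\ell_\psi(\epsilon_0+x)-\ell_\psi(\epsilon_0)\}$. By \eqref{score}, $L'(x)=\alpha-\E F(\psi\xi-x)$. This increases strictly from $\alpha-1$ to $\alpha$ and has three bounded derivatives. Also $L'(-\mu)=0$ and $L''(-\mu)=\lambda$. For a law $P$ of a pair of angles $(\theta,\vartheta)$, put
\[
J_P(\bbeta)=\E_PL\{A\cos\theta-\bx(\vartheta)^\top\bbeta\}.
\]
Let $P_{n,\omega}$ be the empirical law of $(\theta_t,\omega t)$, $t\le n$, on the torus.

There is an absolute constant $c_0>0$ such that, for large $n$, all $P_{n,\omega}$ with $\omega\in\Omega_n$ belong to
\[
\mathcal P=\{P:\E_P\,\bx(\vartheta)\bx(\vartheta)^\top\succeq c_0\mathbf I\}.
\]
To see this, take any sequence $\omega_n\in\Omega_n$. If $n\min(\omega_n,\pi-\omega_n)\to\infty$, the design matrix tends to $\bD=\operatorname{diag}(1,1/2,1/2)$. Otherwise, along a subsequence, the law of $\vartheta$ tends to a mixture of uniform laws on arcs of positive length, and the limiting matrix is again positive definite.

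The set $\mathcal P$ is weakly compact. On it, $J_P(\bbeta)$ is jointly continuous in $(A,P,\bbeta)$, strictly convex in $\bbeta$, and coercive uniformly in $P$. It therefore has a unique minimizer $\bbeta(P)$, which is continuous in $(A,P)\in[0,\infty)\times\mathcal P$. Put
\[
R(P)=\{\beta_2(P)^2+\beta_3(P)^2\}^{1/2}.
\]
Adding a constant to $\vartheta$ leaves $R(P)$ unchanged. We may therefore arrange that $\bbeta(P)=(\beta_1,R,0)^\top$, and then
\begin{equation}\label{foc}
\E_P\{L'(A\cos\theta-\beta_1-R\cos\vartheta)\cos\vartheta\}=0 .
\end{equation}

\begin{lemma}\label{unif}
$\sup_{\omega\in\Omega_n}|\hat\bbeta(\omega)-\bbeta(P_{n,\omega})|\xrightarrow{p}0$.
\end{lemma}
\begin{proof}
Subtract $\sum_t\ell_{\psi_n}(\epsilon_t)$ from the criterion in \eqref{ahr} and divide by $n$. Since $|\ell_{\psi_n}-\ell_\psi|\le|\psi_n-\psi|$, replacing $\psi_n$ by $\psi$ causes a uniformly vanishing error. The mean is then $J_{P_{n,\omega}}(\bbeta)$. For $\bbeta$ in a fixed ball, the summands are bounded, $C$-Lipschitz in $\bbeta$, and $Cn$-Lipschitz in $\omega$. A net of $O(n)$ points thus achieves any fixed accuracy. By \eqref{ros}, a fixed deviation from the mean has probability $O(n^{-8})$ at each point. Hence the criterion is uniformly close to its mean. By compactness, $J_P(\bbeta)-J_P(\bbeta(P))$ is bounded away from zero over $P\in\mathcal P$ and $|\bbeta-\bbeta(P)|=\varepsilon$. Convexity completes the proof.
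\end{proof}

\begin{lemma}\label{amp}
Let $P\in\mathcal P$ be the law of $(\theta,q\theta+X)$, where $q\in\mathbb Z$, $\theta$ is uniform on the circle, and the angle $X$ is independent of $\theta$.
\begin{itemize}
\item[(i)] If $q=0$, then $R(P)=0$.
\item[(ii)] If $q=1$ and $X$ is not degenerate, then $R(P)<A$.
\item[(iii)] If $|q|\ge2$, then $R(P)<\pi A/(2|q|)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By Jensen's inequality, replacing $\bx(\vartheta)^\top\bbeta$ by its mean does not increase $J_P$. The minimizer is unique, so $R=0$.

(ii) Here $\vartheta$ is uniform and independent of $X$. With $\zeta=Ae^{-\ii X}-R$, we have $A\cos\theta-R\cos\vartheta=\re(\zeta e^{\ii\vartheta})$. Given $X$, the expectation in \eqref{foc} is zero if $\zeta=0$, and otherwise equals
\[
\frac{\re\zeta}{|\zeta|}\cdot\frac1{2\pi}\int_0^{2\pi}L'(|\zeta|\cos y-\beta_1)\cos y\,dy .
\]
The integral is positive because $L'$ is strictly increasing. If $R\ge A$, then $\re\zeta=A\cos X-R\le0$, strictly so with positive probability. This contradicts \eqref{foc}.

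(iii) Replacing $\theta$ by $-\theta$ if necessary, assume $q\ge2$. Given $X$, the expectation in \eqref{foc} is the average over $y\in[0,2\pi q]$ of
\[
L'\{k(y)\}\cos y,\qquad k(y)=A\cos\{(y-X)/q\}-\beta_1-R\cos y .
\]
In each interval $[j\pi,(j+1)\pi]$, pair the two points at distance $v\in(0,\pi/2)$ from the midpoint. Label them $y_\pm$ so that $\cos y_\pm=\pm\sin v$. If $R\ge\pi A/(2q)$, then
\[
k(y_+)-k(y_-)\le2Av/q-2R\sin v<0,
\]
because $\sin v>2v/\pi$. Every pair then makes a negative contribution, which contradicts \eqref{foc}.
\end{proof}

\paragraph{Local coordinates.}
Let $h_n$, $\mu_n$, $\lambda_n$ correspond to the threshold $\psi_n$. Then $\mu_n\to\mu$ and $\lambda_n\to\lambda>0$. Put $U_t=\epsilon_t-\mu_n$ and $m_n(x)=\E h_n(U_t+x)$. We have $m_n(0)=0$ and $m_n'(0)=\lambda_n$, and the first three derivatives of $m_n$ are bounded uniformly in $n$. Let $\delta_n>0$ be any sequence with
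\begin{equation}\label{delta}
n\delta_n^2(\psi_n+\delta_n)\asymp1 .
\end{equation}
Thus $\delta_n\asymp\{n(\psi_n+n^{-1/3})\}^{-1/2}$, and $C^{-1}n^{-1/2}\le\delta_n\le Cn^{-1/3}$.

At $\omega=\omega_0+u/n$, the regressor $\bx_t(u)=\bx(\theta_t+us_t)$ is obtained from $\bx(\omega t)$ by a phase shift that does not depend on $t$. Write the fit as $\bx_t(u)^\top\{(\mu_n,A,0)^\top+\bb\}$, and let $\hat\bb(u)$ be the AHR solution. Then
\[
\AHP_n(\omega)=\frac n4\hat R(u)^2,\qquad \hat R(u)=[\{A+\hat b_2(u)\}^2+\hat b_3(u)^2]^{1/2}.
\]
With $\bp=(u,\bb)\in\mathbb R^4$, the residual is $U_t+d_t(\bp)$, where
\[
d_t(\bp)=A\cos\theta_t-A\cos(\theta_t+us_t)-\bx_t(u)^\top\bb .
\]
Define
\[
\bM_n(\bp)=(\lambda_n\bD)^{-1}\frac1n\sum_tw_th_n\{U_t+d_t(\bp)\}\bx_t(u),\qquad \bG_n=\bM_n-\E\bM_n,\qquad \bB_n=\bG_n(\bzero).
\]
The weights are $w_t=1$, except in Appendix A.4. By the covariance inequality, $\bB_n=O_P(n^{-1/2})$.

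If $\psi_n=0$, a zero residual may be assigned any score in $[\alpha-1,\alpha]$, and all suprema below include these assignments. At a fixed $\bp$, almost surely no residual is zero. With this convention, $-\lambda_n\bD\bM_n$ ranges over the subgradients in $\bb$ of the averaged convex criterion. Hence $\bM_n(u,\hat\bb(u))=\bzero$ for some assignment, and
\begin{equation}\label{sphere}
\bb^\top\bD\bM_n(u,\bb)<0\ \text{ for all }|\bb|=r\quad\Longrightarrow\quad|\hat\bb(u)|\le r .
\end{equation}

\begin{lemma}\label{max}
For nonrandom weights $w_t\in[0,2]$, $\delta_n\le r\le1$ and $0<\gamma\le1$,
\[
\E\sup_{|\bp|,|\bp'|\le r,\ |\bp-\bp'|\le\gamma r}|\bG_n(\bp)-\bG_n(\bp')|\le C(\gamma^{1/4}+n^{-1/48})\,r\delta_n .
\]
\end{lemma}
\begin{proof}
The functions $d_t$ and $\bx_t$ are uniformly Lipschitz on the unit ball, and $h_n$ is monotone. For a fixed $\bp'$ and all $\bp$ with $|\bp-\bp'|\le d\le C$, the $t$-th summand of $\bM_n$ therefore changes by at most $CH_t/n$, where
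\[
H_t=h_n\{U_t+d_t(\bp')+Cd\}-h_n\{U_t+d_t(\bp')-Cd\}+d .
\]
The function $h_n(\cdot+d)-h_n(\cdot-d)$ has integral $2d$ and is at most $3d/(\psi_n+d)$. By (C1) and (C2),
\[
H_t\le Cd/(\psi_n+d),\qquad \E H_t\le Cd,\qquad \E H_tH_s\le Cd^2\quad(s\ne t).
\]
Let $Y_t$ be any function of $\epsilon_t$ with $|Y_t|\le CH_t$. For $s\ne t$, $|\Cov(Y_t,Y_s)|$ is bounded both by $Cd^2$ and by $Cd^2a_{|t-s|}/(\psi_n+d)^2$, hence also by their geometric mean. Thus
\begin{equation}\label{cov}
\E Y_t^2\le\frac{Cd^2}{\psi_n+d},\qquad
|\Cov(Y_t,Y_s)|\le\frac{Cd^2}{\psi_n+d}\min\{\psi_n+d,\ a_{|t-s|}^{1/2}\}.
\end{equation}
If $d\asymp2^{-j}r$ with $j\ge0$, then \eqref{delta} gives $\psi_n+d\ge2^{-j}/(Cn\delta_n^2)$. Hence \eqref{ros} and $\delta_n\le Cn^{-1/3}$ yield
\begin{equation}\label{link}
\Big\|\frac1n\sum_t(Y_t-\E Y_t)\Big\|_{16}\le Cr\delta_n(2^{-j/2}+n^{-13/48}).
\end{equation}

Choose $J$ with $n\le2^J<2n$, and let $j_0$ be the largest $j\le J$ with $2^{-j}\ge\gamma$. For $j_0\le j\le J$, take a maximal $2^{-j}r$-separated subset of the ball of radius $r$. It has $O(16^j)$ points. Link each point at level $j>j_0$ to a nearest point at level $j-1$. At level $j_0$, link all pairs within distance $5\cdot2^{-j_0}r$. There are $O(16^j)$ links at level $j$. By \eqref{link}, the expected largest increments of $\bG_n$ along links, summed over the levels, are at most
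\[
Cr\delta_n\sum_{j=j_0}^J2^{j/4}(2^{-j/2}+n^{-13/48})\le Cr\delta_n(\gamma^{1/4}+n^{-1/48}).
\]
It remains to pass from an arbitrary $\bp$ to its nearest point at level $J$. With $d=2^{-J}r$, this changes $\bG_n$ by at most
\[
C\Big|n^{-1}\sum_t(H_t-\E H_t)\Big|+Cr/n,
\]
where $H_t$ depends only on the net point. The maximum of the first term over the net obeys the bound for level $J$. The second term is at most $Cr\delta_nn^{-1/2}$.
\end{proof}

We next expand the mean, assuming $\omega_0\ne2\pi/3$. Summation by parts gives
\begin{equation}\label{abel}
n^{-1}\sum_ts_t^ke^{\ii j\theta_t}=O(1/n)\qquad\text{whenever }j\omega_0\notin2\pi\mathbb Z ,
\end{equation}
and this applies to $j=1,2,3$. Also $\sum_ts_t=0$ and $n^{-1}\sum_ts_t^2=1/12+O(n^{-2})$. Expand $m_n\{d_t(\bp)\}\bx_t(u)$ to second order in $\bp$. Each term of degree $k$ in $u$ contains $s_t^k$ times a trigonometric polynomial in $\theta_t$ of degree at most three. The coefficients of the terms with $k=1$ therefore average to $O(1/n)$. The coefficient of $u^2$ is
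\[
s_t^2\left\{\tfrac12\lambda_nA\cos\theta_t\,\bx(\theta_t)+\lambda_nA\sin\theta_t\,\bx'(\theta_t)+\tfrac12m_n''(0)A^2\sin^2\theta_t\,\bx(\theta_t)\right\},
\]
whose average is $\{m_n''(0)A^2\be_1-\lambda_nA\be_2\}/48+O(1/n)$. Consequently, for $|\bp|\le1$,
\begin{equation}\label{mean}
\E\bM_n(\bp)=-\bb+u^2\mathbf v_n+\bQ_n(\bb)+O(|\bp|^3)+O(|\bp|/n),
\qquad
\mathbf v_n=\frac{m_n''(0)A^2}{48\lambda_n}\be_1-\frac A{24}\be_2 .
\end{equation}
Here $\bQ_n$ is a homogeneous quadratic map with bounded coefficients. Only the constant in $O(|\bp|/n)$ depends on $\omega_0$. For large $n$, the other bounds depend only on $(A,\alpha,\psi,f)$.

\begin{lemma}\label{loc}
There is $u_0>0$, depending only on $(A,\alpha,\psi,f)$, with the following property. Let $\omega_0\ne2\pi/3$ and $\varepsilon>0$. There is $K$ such that, for large $n$, with probability at least $1-\varepsilon$,
\[
|\hat\bb(u)-\bB_n|\le Cr^2,\qquad
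\Big|\hat R(u)-A-B_{n,2}+\frac{Au^2}{24}\Big|\le\frac{Ar^2}{200}
\]
for all $|u|\le u_0$, where $r=|u|+K\delta_n$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{max} with $\gamma=1$ and radii $\min(2^j\delta_n,1)$. Since $\sum_j2^{-j/2}<\infty$,
\[
\Xi_n:=\sup_{|\bp|\le1}\frac{|\bG_n(\bp)-\bB_n|}{\delta_n^{1/2}(|\bp|+\delta_n)^{3/2}}=O_P(1).
\]
For large $K$, the event $\{\Xi_n\le K^{1/4},\ |\bB_n|\le K^{1/4}\delta_n\}$ has probability at least $1-\varepsilon$. We work on this event and put $\nu=u_0+K^{-1/4}$. For large $n$ we have $r\le2u_0$. If $|\bb|\le r$, then $|\bB_n|\le\nu r$ and $|\bG_n(\bp)-\bB_n|\le6\nu r^2$. Since $1/n=o(r)$, \eqref{mean} gives
\begin{equation}\label{exp}
\bM_n(u,\bb)=-\bb+\bB_n+u^2\mathbf v_n+\bQ_n(\bb)+O(\nu r^2)
\end{equation}
for large $n$, with a constant depending only on $(A,\alpha,\psi,f)$.

On the sphere $|\bb|=r$, this yields $\bb^\top\bD\bM_n\le-r^2/2+C\nu r^2$, which is negative for small $\nu$. By \eqref{sphere}, $|\hat\bb(u)|\le r$. Setting \eqref{exp} to zero gives the first assertion, and hence $|\hat\bb(u)|\le C\nu r$. Since $\hat R(u)=A+\hat b_2(u)+O(|\hat\bb(u)|^2)$, the second coordinate of \eqref{exp} gives
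\[
\hat R(u)=A+B_{n,2}-Au^2/24+O(\nu r^2).
\]
Taking $u_0$ small and $K$ large proves the second assertion.
\end{proof}

\subsection*{A.2 Proof of Theorem 1}
With $u_0$ from Lemma~\ref{loc}, let $\mathcal E$ consist of $\pi/2$, $2\pi/3$, and all $\omega_0\in(0,\pi)$ such that
\begin{equation}\label{bad}
\limsup_{n\to\infty}\ \sup_\phi\ \sup_{\omega\in\Omega_n,\ n|\omega-\omega_0|\ge u_0}R(P_{n,\omega})\ge A .
\end{equation}

\paragraph{The exceptional set.}
Let $\|x\|$ denote the distance from $x$ to $2\pi\mathbb Z$. Suppose that \eqref{bad} holds at an irrational multiple of $\pi$, or at infinitely many points. We can then choose points $\omega_{0,i}$ satisfying \eqref{bad} such that, for each integer $j\ne0$, $\|j\omega_{0,i}\|>0$ for all large $i$. Taking $n_i$ large enough, we find $\phi_i$ and $\omega_i\in\Omega_{n_i}$, with empirical laws $P_i$, such that
\[
n_i|\omega_i-\omega_{0,i}|\ge u_0,\qquad R(P_i)\ge A-1/i,\qquad n_i\|j\omega_{0,i}\|\to\infty\quad(j\ne0).
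\]
Pass to a subsequence along which $P_i\to P\in\mathcal P$ and, for every $(j,k)\in\mathbb Z^2$, $n_i\|j\omega_{0,i}+k\omega_i\|$ converges in $[0,\infty]$. Then $R(P)\ge A$.

The pairs $(j,k)$ with a finite limit form a subgroup $\Gamma$ of $\mathbb Z^2$, which contains no $(j,0)$ with $j\ne0$. Summing geometric series shows that
\[
\E_Pe^{\ii(j\theta+k\vartheta)}=0\qquad\text{for }(j,k)\notin\Gamma .
\]
The second coordinates of the elements of $\Gamma$ form a group $l\mathbb Z$ with $l\ge0$. If $l\ne1$, then $P$ is invariant under a nontrivial rotation of $\vartheta$, namely by $2\pi/l$, or by any angle if $l=0$. Uniqueness of $\bbeta(P)$ forces $R(P)=0$, a contradiction.

If $l=1$, then $\Gamma$ is generated by some $(-q,1)$. Put $X=\vartheta-q\theta$. Then $\E_Pe^{\ii(j\theta+kX)}=0$ for $j\ne0$, so $\theta$ is uniform and independent of $X$. The case $q=-1$ cannot occur, because $\|\omega_{0,i}+\omega_i\|\ge\|2\omega_{0,i}\|/2$. If $q=1$, then $n_i|\omega_i-\omega_{0,i}|\to u\in[u_0,\infty)$ and $|\E_Pe^{\ii X}|=|\sin(u/2)|/(u/2)<1$, so $X$ is not degenerate. In every case Lemma~\ref{amp} gives $R(P)<A$, a contradiction. Hence $\mathcal E$ is a finite set of rational multiples of $\pi$.

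\paragraph{Part (a).}
Let $\omega_0\notin\mathcal E$ and $\hat u=n(\hat\omega_n-\omega_0)$. Since $L$ is minimized at $-\mu$, we have $R(P_{n,\omega_0})=A$. Lemma~\ref{unif} and the failure of \eqref{bad} give $\Pr(|\hat u|\le u_0)\to1$. By the definition of $\hat\omega_n$, $\hat R(\hat u)\ge\hat R(0)-O_P(n^{-2})$. On the event in Lemma~\ref{loc}, however, every $u$ with $K\delta_n<|u|\le u_0$ satisfies
\[
\hat R(u)-\hat R(0)\le-\frac{Au^2}{24}+\frac{5Au^2}{200}\le-\frac{AK^2\delta_n^2}{60}.
\]
Therefore
\begin{equation}\label{rate}
\hat u=O_P(\delta_n),
\end{equation}
which proves (a).

\paragraph{Part (b).}
As $A\to0$, $\bbeta(P)\to\mu\be_1$ uniformly over $\mathcal P$. Fix $\omega_0\notin\{\pi/2,2\pi/3\}$, and let $P$ be any limit of the laws in \eqref{bad}. We show that $R(P)<A$ once $A$ is below a bound depending only on $(\alpha,\psi,f)$. After passing to a subsequence, there are two cases.

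Suppose first that $n|\omega-\omega_0|\to\infty$. Then $\E_P\{\cos\theta\,\bx(\vartheta)\}=\bzero$. Put $\mathbf d=\bbeta(P)-\mu\be_1$. Expanding $L'$ at $-\mu$ in the normal equations gives
\[
\lambda\,\E_P\{\bx(\vartheta)\bx(\vartheta)^\top\}\mathbf d=O(A^2+|\mathbf d|^2).
\]
Thus $R(P)\le|\mathbf d|\le CA^2<A$ for small $A$.

Otherwise $n(\omega-\omega_0)\to u\ne0$. Then $\vartheta=\theta+X$, where $X$ is a translate of $uS$ and is independent of $\theta$. The angle $\theta$ is uniform on the circle or on a regular polygon with at least five vertices. Let $\zeta$ be as in the proof of Lemma~\ref{amp}(ii). Since $\E(e^{\ii j\vartheta}\mid X)=0$ for $j=1,2,3$, expanding $L'$ at $-\beta_1$ shows that the expectation in \eqref{foc}, given $X$, equals
\[
\tfrac12L''(-\beta_1)\re\zeta+O(|\zeta|^3).
\]
If $R\ge A$, then $|\zeta|\le2R$ and $|\zeta|^2\le-2R\re\zeta$, so $|\zeta|^3\le-4R^2\re\zeta$. For small $A$, $R$ is small and $L''(-\beta_1)\ge\lambda/2$. The display is then at most $\lambda\re\zeta/8$, which is negative almost surely. This contradicts \eqref{foc}.

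\paragraph{Part (c).}
Now $\Theta$ is uniform on $\{2\pi j/N:0\le j<N\}$. Let $P^u$ be the law of $(\Theta,\Theta+uS)$. By Lemma~\ref{unif}, $\hat R(u)\to R(P^u)$ in probability, uniformly on compact sets. The limit is continuous in $u$ and equals $A$ at $u=0$. It therefore suffices to find $u$ with $R(P^u)>A$.

We use repeatedly the fact that, if finite convex functions converge pointwise to a coercive convex function, their minimizers approach its set of minimizers. As $A\to\infty$, $L(Ax)/A\to\ell_0(x)$, so
\[
A^{-1}J_{P^u}(A\bbeta)\to I_u(\bbeta):=\E\,\ell_0\{\cos\Theta-\bx(\Theta+uS)^\top\bbeta\}.
\]
It is thus enough to show that, for some $u>0$, every minimizer of $I_u$ has $\beta_2>1$.

Let $N$ be even and $\alpha=1/2$. The maps $\Theta\mapsto\Theta+\pi$ and $(\Theta,S)\mapsto(-\Theta,-S)$ show that $I_u$ is even in $\beta_1$ and in $\beta_3$. By convexity, if $\bbeta$ is a minimizer, so is $\beta_2\be_2$. The derivative of $\beta_2\mapsto2I_u(\beta_2\be_2)$ at $1$ is
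\[
-\E\left[\operatorname{sgn}\{\cos\Theta-\cos(\Theta+uS)\}\cos(\Theta+uS)\right].
\]
As $u\downarrow0$, the expression in brackets tends to $1$ when $\Theta\in\{0,\pi\}$. At the other points it tends to $\operatorname{sgn}(S\sin\Theta)\cos\Theta$, which has mean zero over $S$. The derivative tends to $-2/N<0$. Hence, for small $u$, all minimizers have $\beta_2>1$.

Let $N$ be odd. As $u\downarrow0$,
\[
u^{-1}I_u(\be_2+u\bb)\to\E\,\ell_0\{S\sin\Theta-\bx(\Theta)^\top\bb\}=V(\bb)+(\tfrac12-\alpha)b_1,
\]
where $V(\bb)=\frac12\E|S\sin\Theta-\bx(\Theta)^\top\bb|$. Integrating over $S$, we find that near $\bzero$,
\[
V(\bb)=V(\bzero)+\frac1{2N}\left[|b_1+b_2|+\sum_{j=1}^{N-1}\frac{\{\bx(2\pi j/N)^\top\bb\}^2}{|\sin(2\pi j/N)|}\right].
\]
So $\bzero$ is the unique minimizer of $V$. If $\frac12-\alpha>0$ is small, every minimizer $\bb$ of $V(\bb)+(\frac12-\alpha)b_1$ is close to $\bzero$. It satisfies $b_1+b_2=0$, since otherwise the partial derivative in $b_1$ would be close to $\pm1/(2N)$. The function falls below $V(\bzero)$ at $(-x,x,0)^\top$ for small $x>0$, and it is at least $V(\bzero)$ when $b_1\ge0$. Hence $b_2=-b_1>0$ on the compact set of minimizers. For small $u>0$, every minimizer of $I_u$ therefore has $\beta_2>1$. \qed

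\subsection*{A.3 Proof of Theorem 2}
Take $\delta_n=n^{-1/2}$, $(n\psi_n)^{-1/2}$ and $n^{-1/3}$ in parts (a), (b) and (c), respectively. Each choice satisfies \eqref{delta}. All remainders below are uniform for $v$ in compact sets.

By Lemma~\ref{loc}, $\hat\bb(\delta_nv)=\bB_n+O_P(\delta_n^2)$. It follows that
\[
\bQ_n(\hat\bb(\delta_nv))-\bQ_n(\hat\bb(0))=O_P(\delta_n^3),\qquad
\hat R(\delta_nv)-\hat R(0)=\hat b_2(\delta_nv)-\hat b_2(0)+O_P(\delta_n^3).
\]
By Lemma~\ref{max}, $\bG_n(\delta_nv,\hat\bb(\delta_nv))=\bG_n(\delta_nv,\bB_n)+o_P(\delta_n^2)$. Subtract the equations $\bM_n=\bzero$ at $u=\delta_nv$ and at $u=0$, and use \eqref{mean}. This gives
\begin{equation}\label{pre}
\frac{\hat R(\delta_nv)-\hat R(0)}{\delta_n^2}=\frac{G_{n,2}(\delta_nv,\bB_n)-G_{n,2}(0,\bB_n)}{\delta_n^2}-\frac{Av^2}{24}+o_P(1).
\end{equation}
We shall use the argmax theorem \citep[Theorem 2.7]{kim}: if processes converge weakly, uniformly on compact sets, to a continuous process that tends to $-\infty$ and has a unique maximizer, then any tight sequence that maximizes them up to $o_P(1)$ converges in law to that maximizer. By \eqref{rate}, $\hat u/\delta_n$ is such a sequence for \eqref{pre}. It remains to find the limit of the first term on the right.

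\paragraph{Part (a).}
The functions $h_n$ are now uniformly Lipschitz for large $n$. Fix $\bp=(v,\bb)$. The quantity
\[
\sqrt n\left[h_n\{U_t+d_t(\bp/\sqrt n)\}\cos(\theta_t+vs_t/\sqrt n)-h_n(U_t)\cos\theta_t\right]
\]
is uniformly bounded. Unless $\epsilon_t-\mu$ lies in a shrinking neighborhood of $\{-\psi,0,\psi\}$, it differs by a uniform $o(1)$ from
\[
h'_\psi(\epsilon_t-\mu)\{Avs_t\sin\theta_t-\bx(\theta_t)^\top\bb\}\cos\theta_t-h_\psi(\epsilon_t-\mu)vs_t\sin\theta_t .
\]
By \eqref{negl},
\[
n\{G_{n,2}(\bp/\sqrt n)-G_{n,2}(\bzero)\}=vT_n+\bb^\top\mathbf T_n^*+o_P(1),
\]
where $\mathbf T_n^*=O_P(1)$ does not depend on $\bp$, and
\[
T_n=\frac1{\lambda\sqrt n}\sum_ts_t\left[A\{h'_\psi(\epsilon_t-\mu)-\lambda\}\sin2\theta_t-2h_\psi(\epsilon_t-\mu)\sin\theta_t\right].
\]
Lemma~\ref{max} makes this expansion uniform for $\bp$ in compact sets. We may thus take $\bb=\sqrt n\bB_n$, and \eqref{pre} equals $vT_n-Av^2/24+o_P(1)$.

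Since $\omega_0\notin\{\pi/2,2\pi/3\}$, \eqref{abel} applies to the first four harmonics. For fixed $\tau$ and $j,k\in\{1,2\}$, it gives
\begin{equation}\label{orth}
n^{-1}\sum_ts_ts_{t+\tau}\sin(j\theta_t)\sin(k\theta_{t+\tau})\to\mathbf 1(j=k)\cos(j\omega_0\tau)/24 .
\end{equation}
By dominated convergence over lags, $\Var T_n\to\{A^2\kappa(2\omega_0)+4g(\omega_0)\}/24$. By Lemma~\ref{clt}, $T_n$ tends in law to a centered normal variable $T$ with this variance. The maximizer of $vT-Av^2/24$ is $12T/A$, which proves \eqref{normal}.

\paragraph{Parts (b) and (c).}
Now $\bB_n=O_P(n^{-1/2})=o_P(\delta_n)$. By Lemma~\ref{max}, we may replace $\bB_n$ by $\bzero$ in \eqref{pre}, and the resulting process
\[
\mathbb W_n(v)=\delta_n^{-2}\{G_{n,2}(\delta_nv,\bzero)-G_{n,2}(0,\bzero)\}
\]
is asymptotically equicontinuous. Put $\sigma_n^2=n\delta_n^4\asymp\delta_n^2/(\psi_n+\delta_n)$, so that $\delta_n=o(\sigma_n)$. For fixed $v,v'$,
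\[
\mathbb W_n(v)-\mathbb W_n(v')=\frac2{\lambda_n\sigma_n\sqrt n}\sum_t(Y_t-\E Y_t),
\]
where $Y_t$ is the difference between the values of $h_n\{U_t+d_t(u,\bzero)\}\cos(\theta_t+us_t)$ at $u=\delta_nv$ and $u=\delta_nv'$. By \eqref{cov}, the off-diagonal covariances contribute at most
\[
C\sum_{\tau\ge1}\min(\psi_n+\delta_n,a_\tau^{1/2})\to0
\]
to the variance.

Let $c_t=As_t\sin\theta_t$. Then $d_t(\delta_nv,\bzero)=\delta_nvc_t+O(\delta_n^2)$. A shift of size $O(\delta_n^2)$ in the argument of $h_n(U_t+\cdot)$ changes it by $O(\delta_n)$ in $L^2$. Thus $Y_t$ is within $O(\delta_n)$ in $L^2$ of
\[
\{h_n(U_t+\delta_nvc_t)-h_n(U_t+\delta_nv'c_t)\}\cos\theta_t .
\]
This variable vanishes unless $|U_t|\le\psi_n+C\delta_n$, and in that range the density of $U_t$ is $f(\mu)+o(1)$. Also $\E Y_t=O(\delta_n)$. Therefore, uniformly in $t$,
\[
\Var Y_t=f(\mu)\cos^2\theta_t\,\Delta_{\psi_n}\{\delta_n(v-v')c_t\}+o(\sigma_n^2).
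\]

A change of variables gives $\Delta_{\rho c}(\rho x)=\rho\Delta_c(x)$ for $\rho>0$. In part (c), $\sigma_n^2=\delta_n$, and
\[
\sigma_n^{-2}\Delta_{\psi_n}(\delta_nx)=\Delta_{n^{1/3}\psi_n}(x)\to\Delta_c(x).
\]
In part (b), $\sigma_n^2=\delta_n^2/\psi_n$ and $\rho_n:=\delta_n/\psi_n\to0$, so
\[
\sigma_n^{-2}\Delta_{\psi_n}(\delta_nx)=\rho_n^{-2}\Delta_1(\rho_nx)\to x^2\int(h_1')^2=\{\alpha^2+(1-\alpha)^2\}x^2 .
\]
Both limits are locally uniform in $x$. By \eqref{abel}, the empirical law of $(s_t,\theta_t)$ tends to that of $(S,\Theta)$. Since $\lambda_n\to f(\mu)$, the variance of $\mathbb W_n(v)-\mathbb W_n(v')$ tends to \eqref{vario} in part (c). In part (b), using $\E S^2=1/12$ and $\E(\sin^2\Theta\cos^2\Theta)=1/8$, it tends to
\begin{equation}\label{lin}
\frac{A^2\{\alpha^2+(1-\alpha)^2\}}{24f(\mu)}(v-v')^2 .
\end{equation}

Because $\mathbb W_n(0)=0$, these limits determine all limiting covariances. The summands of any finite linear combination of the $\mathbb W_n(v)$ are bounded by $C/\{n\delta_n(\psi_n+\delta_n)\}\le C\delta_n$. By \eqref{cov}, they satisfy the covariance condition of Lemma~\ref{clt}. Together with equicontinuity, this shows that $\mathbb W_n$ converges weakly on compact sets to a continuous centered Gaussian process.

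In part (b), \eqref{lin} shows that the limit is $vT$ for a centered normal $T$. The maximizer $12T/A$ has the stated variance.

In part (c), the limit is $W_c$. It has stationary increments and an integrable supremum on $[0,1]$, so $W_c(v)=O(|v|)$ almost surely as $|v|\to\infty$, by the ergodic theorem. Its increments have positive variance, since $\Pr(\sin\Theta\cos\Theta\ne0)>0$. A continuous Gaussian process with nondegenerate increments almost surely has at most one maximizer \citep[Lemma 2.6]{kim}. The argmax theorem now gives the first assertion.

If $c=0$, then \eqref{vario} and $\E|S|=1/4$ show that $W_0$ is $\sigma$ times a two-sided standard Brownian motion, where $\sigma^2=A\,\E(|\sin\Theta|\cos^2\Theta)/f(\mu)$. By Brownian scaling, the maximizer has the law of $(24\sigma/A)^{2/3}Z$, which is \eqref{chern}. For uniform $\Theta$, $\E(|\sin\Theta|\cos^2\Theta)=2/(3\pi)$. \qed

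\subsection*{A.4 Proof of Theorem 3}
Let the superscript $\pm$ refer to the weights $w_t=1\pm2s_t$. Their average is $1$, and $n^{-1}\sum_tw_ts_t=\pm1/6+O(n^{-2})$. A first-order expansion of the mean, together with \eqref{abel} and Lemma~\ref{max}, gives
\[
\bM_n^\pm(u,\bb)=-\bb\pm\frac{Au}6\be_3+\bB_n^\pm+O_P(\delta_n^2)
\]
uniformly over $|\bp|\le K\delta_n$, for every fixed $K$. By \eqref{rate}, $\hat u=O_P(\delta_n)$. Applying \eqref{sphere} with a large multiple of $\delta_n$ as the radius, we obtain $\hat\bb^\pm(\hat u)=O_P(\delta_n)$. Hence
\[
\hat\bb^\pm(\hat u)=\pm\frac{A\hat u}6\be_3+\bB_n^\pm+O_P(\delta_n^2).
\]
Up to a common factor of modulus one, $z^\pm=A+\hat b_2^\pm-\ii\hat b_3^\pm$. Therefore
\[
\arg(z^+/z^-)=-\frac{\hat b_3^+-\hat b_3^-}A+O_P(\delta_n^2)
=-\frac{\hat u}3-\frac8{A\lambda_nn}\sum_ts_th_n(U_t)\sin\theta_t+O_P(\delta_n^2).
\]
The term in $\hat u$ cancels in $n(\tilde\omega_n-\omega_0)=\hat u+3\arg(z^+/z^-)$. Moreover, $\delta_n^2=O(n^{-2/3})=o(n^{-1/2})$, and $h_n(U_t)\to h_\psi(\epsilon_t-\mu)$ in $L^2$. By \eqref{negl},
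\[
n^{3/2}(\tilde\omega_n-\omega_0)=-\frac{24}{A\lambda\sqrt n}\sum_ts_th_\psi(\epsilon_t-\mu)\sin\theta_t+o_P(1).
\]
By \eqref{orth} and Lemma~\ref{clt}, the right side is asymptotically normal with mean zero and variance $(24/A)^2g(\omega_0)/24=24g(\omega_0)/A^2$. \qed

\end{document}
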